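# On the Stability of Self-Labeling Transformers for In-Context Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer transformer trained for in-context classification of Gaussian mixtures samples labels with nearly the same distribution as the true labels. We ask whether it can use these labels as further demonstrations. The answer is decided by one explicit parameter $\rho$ of the task. If $\rho<1$, self-labeling removes the error caused by having only $M$ true demonstrations. If $\rho>1$, the model fails permanently at a prompt length of order $M^{1+1/(2\rho-2)}$. For two classes, we prove almost sure convergence from every prompt and identify all limits. Above the threshold, they ignore the class of the input. For many classes, we prove that any limit merges all but a bounded number of labels, with a bound independent of the number of classes.

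## 1 Introduction

Transformers can solve a new task from demonstrations in their prompt, an ability known as in-context learning (ICL) (Brown et al., 2020). When demonstrations are scarce, a common remedy is to let the model label further inputs and add them to the prompt (Wan et al., 2023; Agarwal et al., 2024).

The theory of ICL began with regression (Garg et al., 2022; Zhang et al., 2024) and has since reached classification. Appendix A reviews the literature. Shen et al. (2025) trained a single linear attention layer on Gaussian mixtures. They showed that its sampled label is within total variation distance $O(1/N+1/\sqrt M)$ of the true label, where $N$ and $M$ are the training and test prompt lengths. Later work considered unlabeled inputs. Li et al. (2025) showed that one forward pass of a linear attention layer gains nothing from them, while depth helps. Liu and Yang (2025) designed a four-layer model that uses them by emulating expectation-maximization (EM).

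The guarantee of Shen et al. suggests a simpler route. An input labeled by their model is distributed almost like a true demonstration, so the model might extend its own prompt. However, each new label affects all later ones, and a one-step bound does not say whether errors are damped or amplified. To our knowledge, this question has not been studied.

We analyze this process for the model of Shen et al., with no change to its weights. Our contributions are the following.

- For binary classification, we find all limits of the process and prove almost sure convergence from every prompt (Theorem 3.1). The Bayes classifier is a possible limit if $\rho<1$ and is not if $\rho>1$, for an explicit $\rho$. In the second case the accuracy tends to $1/2+O(1/N)$, however many true demonstrations were given.
- For any number of classes, we bound the inference error along the process (Theorems 3.4 and 4.2). If $\rho<1$, the term $1/\sqrt M$ decays to zero. If $\rho<1/2$, it decays at the rate that true labels would give. If $\rho>1$, we determine the time of failure up to constant factors.
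- For many classes, we show that every task has $\rho>1$. Any limit gives identical probabilities to all but $K$ labels and gives one label a constant share of the outputs (Theorem 4.1). Both constants are independent of the number of classes.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ is the Frobenius norm of a $d\times c$ matrix and the operator norm of a linear map. The columns of $\Theta$ and $V$ are $\theta_k$ and $v_k$. The sigmoid is $\sigma$, the all-one vector is $\mathbf 1$, and $Z\sim\mathsf N(0,1)$. We identify a label with its one-hot vector. Unless stated otherwise, constants may depend on the task but not on $N$, $M$ or $t$.

### 2.1 Single-layer transformer

A task has $c\ge2$ equally likely classes in dimension $d\ge2$, and class $k$ has law $\mathsf N(\mu_k,\Lambda)$. Given $t$ demonstrations and a query $x$, the transformer samples a label $\widehat y$ from

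$$\operatorname{softmax}\Big(\frac1t\sum_{i=1}^t y_ix_i^\top\widehat Wx\Big).\tag{1}$$

We use the whitened variables $z=\Lambda^{-1/2}x$ and $\nu_k=\Lambda^{-1/2}\mu_k$.

**Assumption 2.1.**

1. $|\nu_1|=\dots=|\nu_c|=r>0$.
2. $\widehat W$ is symmetric positive definite, and $\widehat W=c\Lambda^{-1}+O(1/N)$.

Part 1 is the test assumption of Shen et al. (2025). Their Theorem 4.3 gives the estimate in part 2 for the model trained by gradient descent. Symmetry holds if training starts from zero. Indeed, their training distribution is invariant under reflection along each eigenvector of $\Lambda$, so all iterates are diagonal in that eigenbasis. We also allow $N=\infty$, meaning $\widehat W=c\Lambda^{-1}$.

### 2.2 Self-labeling framework

**Definition 2.2.** The *self-labeling process* starts from a prompt of length $M\ge1$. For each $t\ge M$, we draw a fresh input $x_{t+1}$ from the mixture, sample $y_{t+1}$ from (1) with query $x_{t+1}$, and append the pair to the prompt.

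The inference error at length $t$ is that of Shen et al., averaged over a query from the mixture:

$$\mathcal E_t=\mathbb E_x\max_k\big|\mathbb P(\widehat y=k\mid x,\text{prompt})-\mathbb P(y=k\mid x)\big|.$$

Let $B=(\Lambda^{1/2}\widehat W\Lambda^{1/2}/c)^{1/2}$, $\epsilon_N=\|B-I\|=O(1/N)$ and $u=Bz$. Then (1) equals $\operatorname{softmax}(\Theta_t^\top u)$, where

$$\Theta_t=\frac ct\sum_{i=1}^t u_i(y_i-\mathbf 1/c)^\top\ \in\ \mathcal V:=\{V\in\mathbb R^{d\times c}:V\mathbf 1=0\}.$$

We call the columns of $\Theta_t$ *prototypes*. On $\mathcal V$, define

$$\Phi_B(\Theta)=c\,\mathbb E\log\sum_k e^{\theta_k^\top u}-\tfrac12\|\Theta\|^2 .$$

The conditional mean of $c\,u_{t+1}(y_{t+1}-\mathbf 1/c)^\top$ is $\Theta_t+\nabla\Phi_B(\Theta_t)$. Hence

$$\Theta_{t+1}=\Theta_t+\frac{\nabla\Phi_B(\Theta_t)+\xi_{t+1}}{t+1},\tag{2}$$

where the $\xi_t$ are martingale differences.

An *equilibrium* is a critical point of $\Phi_B$. We call it *unstable* if its Hessian has a positive eigenvalue, and *stable* otherwise. For $B=I$, the Bayes posterior corresponds to the equilibrium $\Theta^*$ with columns $\nu_k-\frac1c\sum_j\nu_j$.

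## 3 Self-labeling for binary classification

Let $c=2$, and put

$$\delta=\frac{\nu_1-\nu_2}2\ne0,\qquad m=\frac{\nu_1+\nu_2}2 .$$

Assumption 2.1 gives $m\perp\delta$. Write $\Theta_t=(\theta_t,-\theta_t)$ and $w_t=B\theta_t$. The model outputs label 1 with probability $\sigma(2w_t^\top z)$, and $w=\delta$ gives the Bayes posterior.

### 3.1 Limiting classifiers

Let $\operatorname{mmse}(s)=\mathbb E\operatorname{sech}^2(s+\sqrt sZ)$. This is the minimum mean squared error in estimating a uniform sign $b$ from $\sqrt s\,b+Z$. Define

$$\rho=(1+|m|^2)\operatorname{mmse}(|\delta|^2),\qquad \rho'=(1+|\delta|^2)\operatorname{mmse}(|m|^2).\tag{3}$$

Comparison with the best linear estimator gives $\operatorname{mmse}(s)<1/(1+s)$ for $s>0$. Thus $\rho\rho'<1$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $\rho,\rho'\neq1$. Let $S$ consist of $\pm\delta$ if $\rho<1$, together with $\pm m$ if $\rho'<1$. For all large $N$, there are vectors $w(s)=s+O(1/N)$, $s\in S$, such that the following hold for every initial prompt.*

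1. *Almost surely, $w_t$ converges to $w(s)$ for some $s\in S$.*
2. *Each $s\in S$ occurs with positive probability.*

The proof is in Appendix D.

**Proof sketch for Theorem 3.1.** The process approaches the equilibria and cannot remain near an unstable one. For $B=I$, all equilibria lie in the span of $\delta$ and $m$, and those on the two axes are $0,\pm\delta,\pm m$. The main difficulty is to exclude stable equilibria off the axes, which have no closed form. We prove an inequality for the Gaussian smoothing of $\tanh$ by comparison with the sine function. It shows that each such equilibrium is a strict local minimum of $\Phi_I$ along its circle about the origin.

The variable $m^\top z$ is independent of the true class. Therefore, when $\rho>1$, the accuracy tends almost surely to $1/2+O(1/N)$, even though every true demonstration stays in the prompt.

The cause is that (1) does not divide each class sum by its label count. A surplus of one label moves $w_t$ along $m$, which produces more of that label. The number $\rho$ is the gain of this feedback.

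**Remark 3.2.** Easy tasks can have $\rho>1$. We have

$$\operatorname{mmse}(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ)\ge e^{-s/2}/\sqrt{1+s}.$$

So $\rho>1$ for $|\delta|=2$ and $|m|=4$, where the Bayes accuracy exceeds $97\%$. For weak signals, $\rho=1+\nu_1^\top\nu_2+O(r^4)$. Hence the fraction of the training tasks of Shen et al. with $\rho>1$ tends to $1/2$ as $\Lambda$ is scaled up. On the other hand, $\nu_1^\top\nu_2\le0$ implies $\rho<1$. In particular, the effect is absent from the usual model with means $\pm\mu$.

**Remark 3.3.** Changing the sampling temperature is not a general remedy. If $N=\infty$ and $|m|^2>|\delta|^2e^{|\delta|^2/2}$, then at every positive temperature, any limit of $w_t$ is almost surely orthogonal to $\delta$. See Appendix D.4.

### 3.2 In-context inference

We now start from true demonstrations and follow the error as the prompt grows.

**Theorem 3.4.** *Suppose Assumption 2.1 holds and the initial prompt consists of $M$ independent samples from the task.*

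1. *Let $\rho<1$ and let $N$ be large. There is an event $\mathcal A$ of probability at least $1-C/M$ such that, for all $t\ge M$,*

$$\mathbb E[\mathcal E_t\mathbf 1_{\mathcal A}]\le C\Big(\frac1N+\omega_t\Big),\qquad
\omega_t=\begin{cases}t^{-1/2},&\rho<1/2,\\ t^{-1/2}\sqrt{1+\log(t/M)},&\rho=1/2,\\ M^{-1/2}(t/M)^{\rho-1},&\rho>1/2.\end{cases}$$

2. *Let $\rho>1$ and $T_M=M^{1+1/(2\rho-2)}$. There is $\varepsilon_*>0$, depending only on the task, with the following property. For each $p>0$ there is $L$ such that, for all large $M$ and all $N\ge\sqrt M$, with probability at least $1-p$,*

$$\mathcal E_t\le L\,(t/T_M)^{\rho-1}\ \text{ for all }t\ge M,\qquad \mathcal E_t\ge\varepsilon_*\ \text{ for all }t\ge LT_M .$$

The proof is in Appendix E. Part 1 shows that a single layer, trained only on labeled prompts, can learn from unlabeled inputs: the bound $O(1/N+1/\sqrt M)$ improves to $O(1/N)$ as $t\to\infty$. In part 2, the error is small for $t\ll T_M$ and is never small again after a constant multiple of $T_M$.

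## 4 Self-labeling for multi-class classification

We turn to general $c$. The equilibria can no longer be listed, so we prove a structural property of all stable ones.

### 4.1 Limiting classifiers

**Theorem 4.1.** *There are $K<\infty$ and $p_0,\epsilon_0>0$, depending only on $d$ and $r$, such that the following hold for every $c$ under Assumption 2.1, provided $\epsilon_N\le\epsilon_0$.*

1. *At every stable equilibrium, all but at most $K$ prototypes are equal. Moreover, some label is output with overall probability at least $p_0$.*
2. *From every initial prompt, almost surely, $\Theta_t$ approaches the set of equilibria and does not converge to an unstable one.*

Thus, almost surely, if the classifier converges then its limit gives the same probability to at least $c-K$ labels at every query. One label also receives a share $p_0$ of the outputs, although its true share is $1/c$. The proof is in Appendix F.

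**Proof sketch for Theorem 4.1.** For large $c$, two distinct prototypes of bounded norm create an unstable direction, so all short prototypes coincide. A long prototype must claim a nearly sharp region of the input space, and stability bounds the weighted perimeter of that region. An affine-invariant Sobolev inequality then shows that the region has a constant fraction of the total volume claimed by long prototypes of similar direction. Only boundedly many can fit.

### 4.2 In-context inference

For general $c$, define

$$\rho=\max_{V\in\mathbb R^{d\times c},\ \|V\|=1}c\;\mathbb E\operatorname{Var}(v_y^\top z\mid z),\tag{4}$$

where $y$ is the true label. For $c=2$ this agrees with (3), by Lemma D.2.

**Theorem 4.2.** *With $\rho$ given by (4), Theorem 3.4 holds for every $c\ge2$. Moreover, in every dimension,*

$$1+r^2-\frac{(1+9r^2)e^{4r^2}}{c}\ \le\ \rho\ \le\ 1+r^2 .\tag{5}$$

The proof is in Appendix E. For fixed $r$ and enough classes, every task is above the threshold, including tasks whose means sum to zero. As $c\to\infty$, the exponent of $M$ in the failure time tends to $1+1/(2r^2)$.

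## 5 Conclusion

We showed that sampling almost correct labels does not ensure that a transformer can reuse them. One feedback gain separates the tasks on which self-labeling improves the model from those on which it destroys the classifier. Some questions remain open. We have not treated the boundary cases $\rho=1$ and $\rho'=1$. For $c\ge3$, we have not proved that $\Theta_t$ always converges to a single equilibrium, and our constant $K$ is not optimized. We ran no experiments, and it would be useful to look for the same threshold in deeper models.

## References

- Agarwal, R. et al. Many-shot in-context learning. NeurIPS, 2024.
- Amit, D., Gutfreund, H., and Sompolinsky, H. Spin-glass models of neural networks. *Phys. Rev. A*, 1985.
- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Bertsekas, D. and Tsitsiklis, J. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.
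- Brandière, O. and Duflo, M. Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré*, 1996.
- Brown, T. et al. Language models are few-shot learners. NeurIPS, 2020.
- Daskalakis, C., Tzamos, C., and Zampetakis, M. Ten steps of EM suffice for mixtures of two Gaussians. COLT, 2017.
- Frei, S., Zou, D., Chen, Z., and Gu, Q. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805, 2021.
- Gabet, S., Boursier, E., and Boyer, C. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
- Garg, S., Tsipras, D., Liang, P., and Valiant, G. What can transformers learn in-context? NeurIPS, 2022.
- Gerstgrasser, M. et al. Is model collapse inevitable? COLM, 2024.
- Govindarajan, H. et al. On partial prototype collapse in the DINO family of self-supervised methods. arXiv:2410.14060, 2024.
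- Hall, P. and Heyde, C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- Janson, S. Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.*, 2004.
- Khot, S. and Naor, A. Approximate kernel clustering. *Mathematika*, 2009.
- Li, Y., Chang, X., Kara, M., Liu, X., Roy-Chowdhury, A., and Oymak, S. When and how unlabeled data provably improve in-context learning. arXiv:2506.15329, 2025.
- Liu, R. and Yang, J. Unlabeled data can provably enhance in-context learning of transformers. NeurIPS, 2025. arXiv:2601.10058.
- OpenAI. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math, 2026.
- Oymak, S. and Gulcu, T. C. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.
- Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
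- Rysmakhanov, A., Letey, M., Lu, Y. M., Zavatone-Veth, J., and Pehlevan, C. In-context classification: calibration and noise in linear attention with softmax readout. arXiv:2610.17061, 2026.
- Shen, W., Zhou, R., Yang, J., and Shen, C. On the training convergence of transformers for in-context classification of Gaussian mixtures. ICML, 2025. arXiv:2410.11778.
- Shumailov, I. et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- Wan, X. et al. Universal self-adaptive prompting. EMNLP, 2023.
- Xu, J., Hsu, D., and Maleki, A. Global analysis of expectation maximization for mixtures of two Gaussians. NeurIPS, 2016.
- Zhang, R., Frei, S., and Bartlett, P. Trained transformers learn linear models in-context. *JMLR*, 2024.
- Zhao, Z. et al. Calibrate before use: improving few-shot performance of language models. ICML, 2021.

# Appendix

Section A discusses related work, and Sections B and C collect notation and tools. Section D proves Theorem 3.1, Section E proves Theorems 3.4 and 4.2, and Section F proves Theorem 4.1.

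## A Related work

**In-context classification.** The model, its training guarantee and the error measure come from Shen et al. (2025). Recent work studies calibration for linear attention (Rysmakhanov et al., 2026) and softmax attention on Gaussian mixtures (Gabet et al., 2026). The closest results on unlabeled inputs are those of Li et al. (2025), for means $\pm\mu$, and Liu and Yang (2025). With $M$ labeled and $n$ unlabeled inputs, the latter estimate the means with squared error $O(1/(M+n^{1/4}))$. Our rate for $\rho<1/2$ is the parametric rate in $M+n$, up to the training error $O(1/N)$, although it concerns a restricted set of tasks.

**Self-training and EM.** Oymak and Gulcu (2020) and Frei et al. (2021) analyze self-training on centered mixtures. When $m=0$, our mean update is the EM map studied by Xu et al. (2016) and Daskalakis et al. (2017), and that case of Lemma D.2 is theirs. The instability of equilibria off the axes resembles that of two-pattern mixtures in the Hopfield model (Amit et al., 1985). Without Gaussian smoothing, Lemma D.1 would be an explicit computation.

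**Collapse.** Recursive retraining can destroy a model (Shumailov et al., 2024), and accumulating data prevents this in several settings (Gerstgrasser et al., 2024). Our process accumulates all its data and can still fail. Related empirical effects are majority-label bias in ICL (Zhao et al., 2021) and the merging of prototypes in self-supervised learning (Govindarajan et al., 2024).

For standard Gaussian inputs, replacing log-sum-exp by a maximum turns the maximization of $\Phi_I$ into the propeller problem of Khot and Naor (2009); see also OpenAI (2026). That problem concerns global maxima. Theorem 4.1 must cover every stable equilibrium.

**Stochastic approximation.** Section C adapts standard ideas (Benaïm, 1999). Avoidance of unstable equilibria goes back to Pemantle (1990) and Brandière and Duflo (1996). We prove a version that allows unbounded noise and non-isolated equilibria. The change of rate at $\rho=1/2$ is familiar from urn models (Janson, 2004).

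## B Additional notations

We write $\Phi=\Phi_B$ and $\pi_k=\operatorname{softmax}(\Theta^\top u)_k$. The symbol $\mathbb E_t$ denotes expectation given the first $t$ pairs. Differentiation gives

$$(\nabla\Phi)_k=c\,\mathbb E[u\pi_k]-\mathbb Eu-\theta_k,\qquad \langle V,\nabla^2\Phi\,V\rangle=c\,\mathbb E\operatorname{Var}_{k\sim\pi}(v_k^\top u)-\|V\|^2.\tag{6}$$

Hence $\nabla^2\Phi\succeq-I$, the second and third derivatives of $\Phi$ are bounded, and the equilibria form a compact set. On bounded sets, $\Phi_B-\Phi_I$ and its first two derivatives are $O(\epsilon_N)$. Also $\mathbb E_t\|\xi_{t+1}\|^4\le C$.

Subtracting the mean column from $V\in\mathbb R^{d\times c}$ preserves the variance in (6) and does not increase $\|V\|$. So stability may be tested with any $V\in\mathbb R^{d\times c}$. For the same reason, (4) says that $\rho-1$ is the top eigenvalue of $\nabla^2\Phi_I(\Theta^*)$.

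For a symmetric operator $H\succeq-I$ with top eigenvalue $\lambda>-1$, put $\Pi_{s,t}=\prod_{j=s+1}^t(I+H/j)$. Then

$$\|\Pi_{s,t}\|=\prod_{j=s+1}^t(1+\lambda/j)\asymp(t/s)^\lambda .$$

## C Useful lemmas

**Lemma C.1** (Bertsekas and Tsitsiklis, 2000, special case of Proposition 3). *In a recursion of the form (2), suppose that $\Phi$ is bounded above with Lipschitz gradient, $\mathbb E_t\xi_{t+1}=0$ and $\mathbb E_t\|\xi_{t+1}\|^2\le C$. Then $\nabla\Phi(\Theta_t)\to0$ almost surely.*

**Lemma C.2.** *Almost surely, $\Theta_t$ approaches the set of equilibria and $\Theta_{t+1}-\Theta_t\to0$. For $\Theta_n$ in a fixed bounded set,*

$$\mathbb E_n\sup_{t\ge n}\big(\Phi(\Theta_n)-\Phi(\Theta_t)\big)\le C/\sqrt n .$$

*Proof.* We have $\|\Theta_t\|\le\frac ct\sum_{i\le t}|u_i|$, which is almost surely bounded, and $|u_t|/t\to0$. Lemma C.1 now gives the first statement. For the second, (2) and the bound on the Hessian give

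$$\Phi(\Theta_{t+1})\ge\Phi(\Theta_t)+\frac{\langle\nabla\Phi(\Theta_t),\xi_{t+1}\rangle}{t+1}-\frac{C\|\nabla\Phi(\Theta_t)+\xi_{t+1}\|^2}{(t+1)^2}.$$

Since $\mathbb E_n\|\Theta_t\|^2\le C$, the last terms have total expectation $O(1/n)$. The middle terms sum to a martingale of variance $O(1/n)$. Apply Doob's inequality. ∎

**Lemma C.3.** *Suppose $\nabla^2\Phi\preceq-\gamma I$ on the ball of radius $\varepsilon$ about an equilibrium $\Theta^\circ$, where $0<\gamma<1/2$. Suppose $\|\Theta_n-\Theta^\circ\|\le\varepsilon/2$. The event $\mathcal A$ that the process stays in the ball after time $n$ has conditional probability at least $1-C/n$. On $\mathcal A$, almost surely $\Theta_t\to\Theta^\circ$, and*

$$\mathbb E_n\big[\|\Theta_t-\Theta^\circ\|^2\mathbf 1_{\mathcal A}\big]\le C\big(\|\Theta_n-\Theta^\circ\|^2+1/n\big)(n/t)^{2\gamma}.$$

*Proof.* On the ball, the map $\Theta\mapsto\Theta+\nabla\Phi(\Theta)/(t+1)$ contracts distances by the factor $1-\gamma/(t+1)$. So, before the exit time, $X_t=\|\Theta_t-\Theta^\circ\|^2$ satisfies

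$$X_{t+1}\le\Big(1-\frac\gamma{t+1}\Big)^2X_t+\frac{2\langle U_t,\xi_{t+1}\rangle}{t+1}+\frac{\|\xi_{t+1}\|^2}{(t+1)^2},$$

with $U_t$ adapted and $\|U_t\|\le\varepsilon$. An exit requires the partial sums of the second or third terms to exceed $\varepsilon^2/4$. This has probability $O(1/n)$ by the inequalities of Doob and Markov. Taking expectations on the event of no exit and iterating gives the moment bound, since $2\gamma<1$. Convergence follows from Lemma C.2, because the ball contains only one equilibrium. ∎

In the next two lemmas, $H\succeq-I$ is symmetric with top eigenvalue $\lambda>0$. Let $P$ project onto its top eigenspace, and define

$$\mathcal C=\{D:\|D-PD\|\le\iota\|PD\|\},\qquad\iota=\min(1,\sqrt{\lambda/2}).$$

**Lemma C.4.** *There are $\eta>0$, $C_H$ and $n_0$, depending only on $H$, with the following property. Let $n\ge n_0$, fix $D_n\in\mathcal C\setminus\{0\}$, and consider an adapted recursion*

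$$D_{t+1}=D_t+\frac{HD_t+g_t+\xi'_{t+1}}{t+1}.$$

*Assume $\|g_t\|\le\eta(\|D_t\|+\|D_n\|)$, $\mathbb E_t\xi'_{t+1}=0$ and $\mathbb E_t\|\xi'_{t+1}\|^2\le a_1\|D_t\|+a_0$. Put $n_j=2^jn$. Outside an event of probability at most*

$$C_H\,\frac{a_1\|D_n\|+a_0}{n\|D_n\|^2},$$

*we have, for all $j\ge0$,*

$$D_{n_j}\in\mathcal C,\qquad\|D_{n_j}\|\ge2^{j\lambda/2}\|D_n\|/2,\qquad\max_{n_j\le t\le n_{j+1}}\|D_t\|\le C_H\|D_{n_j}\|.$$

*Proof.* Consider the block $[n,2n]$, and allow $2\eta$ in place of $\eta$ in the bound on $g_t$. Let $Y_t=\sum_{s=n+1}^t\xi'_s/s$. Until $\|Y_t\|$ first exceeds $\eta\|D_n\|$, the discrete Gronwall inequality gives

$$\|D_t\|\le C\|D_n\|,\qquad\|D_t-\Pi_{n,t}D_n\|\le C\eta\|D_n\|,$$

with $C$ independent of $\eta\le1$. By Chebyshev's inequality for the stopped martingale, $\|Y_t\|$ exceeds this level during the block with probability at most $C(a_1\|D_n\|+a_0)/(n\eta^2\|D_n\|^2)$.

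As $n\to\infty$, $\Pi_{n,2n}\to2^H$. This operator multiplies $PD$ by $2^\lambda$ and has strictly smaller norm on the orthogonal complement. Hence, for small $\eta$ and large $n_0$, a block without such an exceedance ends with $D_{2n}\in\mathcal C$ and $\|PD_{2n}\|\ge2^{\lambda/2}\|PD_n\|$.

Iterate over blocks. The hypothesis with $2\eta$ persists because $\|D_{n_j}\|\ge\|D_n\|/2$. The bounds on the failure probabilities form a geometric series. ∎

**Lemma C.5.** *Let $U$ be a ball on which $\|\nabla^2\Phi-H\|\le\eta$. Almost surely, $\Theta_t\notin U$ for infinitely many $t$. Consequently, $\Theta_t$ almost surely does not converge to an unstable equilibrium.*

*Proof.* Let $Q_n(\Theta)$ be the probability of staying in $U$ forever from state $\Theta$ at time $n$. Let $V$ be a top unit eigenvector of $H$. Run two copies from $\Theta$ and $\Theta+LV/n$, with the same inputs and maximally coupled labels, and let $D_t$ be their difference.

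Given the input $u$, the labels differ with probability at most $C|u|\|D_t\|$. So, while both copies are in $U$, the hypotheses of Lemma C.4 hold with $a_1=C$ and $a_0=0$. After either copy exits, continue $D_t$ with $g_t=\xi'_{t+1}=0$. For a large constant $L$, the sequence $D_t$ is unbounded with probability at least $1/2$, and then one copy must have exited. Thus, for all $\Theta$ and all $n\ge n_0$,

$$Q_n(\Theta)+Q_n(\Theta+LV/n)\le3/2.\tag{7}$$

Now start anywhere in $U$ at time $n-c$, and put $Y=n\Theta_n-(n-c)\Theta_{n-c}$. If the next $c$ inputs lie in a fixed ball, the state stays bounded. The labels are then $1,\dots,c$, in this order, with probability bounded below. For these labels, $Y$ is a surjective linear function of the inputs. So the law of $Y$ dominates a positive multiple of Lebesgue measure on $\{Y\in\mathcal V:\|Y\|\le L+1\}$, uniformly in $n$ and the starting point.

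Pair $Y$ with $Y+LV$ for $\|Y\|\le1$ and use (7). This gives $\sup_\Theta Q_{n-c}(\Theta)\le1-p'$ with $p'>0$ independent of $n$. By Lévy's zero-one law, eventually staying in $U$ has probability zero.

For the last statement, cover the unstable equilibria by the interiors of countably many such balls. ∎

## D Limiting classifiers for binary classification

### D.1 Notations

We have $\Phi_I((\theta,-\theta))=2F(\theta)+2\log2$, where

$$F(\theta)=\mathbb E\log\cosh(\theta^\top z)-|\theta|^2/2 .$$

Since $\|(v,-v)\|^2=2|v|^2$, the two Hessians have the same eigenvalues. Multiplying $z$ by an independent sign does not change $F$. We may therefore take $z=b_1\delta+b_2m+g$, with independent uniform signs $b_1,b_2$ and $g\sim\mathsf N(0,I)$. Put $\alpha=|\delta|$.

### D.2 Lemmas

**Lemma D.1.** *Fix $s>0$ and let $f(x)=\mathbb E\tanh(x+sZ)$. For $p,q>0$, define*

$$R(p,q)=\frac qp\cdot\frac{f(p+q)+f(p-q)}{f(p+q)-f(p-q)} .$$

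*Then $\partial_pR>0$ and $\partial_qR<0$.*

*Proof.* The function $f'$ is the convolution of $\operatorname{sech}^2$ with a Gaussian density. It is even, and it is log-concave because both factors are. The product formula

$$\operatorname{sech}^2x=\prod_{n\ge1}\Big(1+\frac{4x^2}{(2n-1)^2\pi^2}\Big)^{-2}$$

shows that $\operatorname{sech}^2x=\mathbb Ee^{-\Gamma x^2}$, where $\Gamma$ is a sum of independent gamma variables. Gaussian convolution preserves positive mixtures of centered Gaussians, so $\log f'(\sqrt x)$ is convex and strictly decreasing. Hence, on $x>0$, the function $\kappa=-f''/f'$ is positive and nondecreasing, while $\kappa(x)/x$ is nonincreasing.

Since $R(q,p)=1/R(p,q)$, it suffices to treat $\partial_p$. With $a=p+q$ and $b=p-q$, the inequality $\partial_p\log R>0$ reads

$$(a+b)\big(f'(b)f(a)-f'(a)f(b)\big)>f(a)^2-f(b)^2.\tag{8}$$

*Case $b\ge0$.* Monotonicity of $\kappa$ gives

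$$f'(b)-f'(a)\ge\kappa(b)\big(f(a)-f(b)\big),\qquad\kappa(b)f(b)\ge f'(0)-f'(b).$$

Therefore

$$\frac{f'(b)f(a)-f'(a)f(b)}{f(a)-f(b)}=f'(b)+f(b)\frac{f'(b)-f'(a)}{f(a)-f(b)}\ge f'(0)>\frac{f(a)+f(b)}{a+b},$$

which is (8).

*Case $b<0$.* Put $h=-b\in(0,a)$. On $x>0$, the ratio

$$\frac{f(x)}{xf'(x)}=\int_0^1\frac{f'(\tau x)}{f'(x)}\,d\tau$$

is nondecreasing, because $\kappa(x)\ge\tau\kappa(\tau x)$. Hence

$$\frac{d(f'^2)}{d(f^2)}=\frac{f''}{f}=-\frac{\kappa(x)}x\cdot\frac{xf'(x)}{f(x)}$$

is nondecreasing. So $f'^2$ is a convex, strictly decreasing function of $f^2$. It lies below its chord: there are $A,\omega>0$ such that $f'^2+\omega^2f^2\le A^2$ on $[h,a]$, with equality at both ends.

The angle $\psi=\arcsin(\omega f/A)\in(0,\pi/2)$ then satisfies $0<\psi'\le\omega$ on $[h,a]$. At both ends, $\cos\psi=f'/A$. It follows that

$$\omega(a-h)>\sin\big(\psi(a)-\psi(h)\big)=\frac{\sin^2\psi(a)-\sin^2\psi(h)}{\sin(\psi(a)+\psi(h))}=\frac{\omega\,(f(a)^2-f(h)^2)}{f(a)f'(h)+f'(a)f(h)} .$$

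This is (8), since $f$ is odd. ∎

**Lemma D.2.** *The top eigenvalue of $\nabla^2F$ is $\rho-1$ at $\pm\delta$ and $\rho'-1$ at $\pm m$, with $\rho,\rho'$ as in (3). These points are critical, and every other critical point is unstable. If $\rho,\rho'\ne1$, there are finitely many critical points.*

*Proof.* Let $\theta^\perp$ be the component of $\theta$ orthogonal to $\delta$ and $m$. By Gaussian integration by parts, the corresponding component of $\nabla F$ is $(\mathbb E\operatorname{sech}^2(\theta^\top z)-1)\theta^\perp$. So every critical point has $\theta^\perp=0$. The origin is unstable, since $\nabla^2F(0)=\delta\delta^\top+mm^\top$.

*Points on the axes.* Let $X=\delta^\top z/\alpha$. The point $a\delta/\alpha$ is critical exactly when $a=\mathbb E[X\tanh(aX)]$. The right side is odd and is strictly concave for $a>0$. It equals $\alpha$ at $a=\alpha$, because $\tanh(\alpha X)=\mathbb E[b_1\mid X]$. So the solutions are $0$ and $\pm\alpha$.

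The matrix $\nabla^2F(\delta)+I=\mathbb E[zz^\top\operatorname{sech}^2(\alpha X)]$ has eigenvalue $\rho$ along $m$. Orthogonally to $\delta$ and $m$, it has eigenvalue $\operatorname{mmse}(\alpha^2)$. Along $\delta$, its eigenvalue is

$$e^{-\alpha^2/2}\,\mathbb E[Z^2\operatorname{sech}(\alpha Z)]<e^{-\alpha^2/2}\,\mathbb E\operatorname{sech}(\alpha Z)=\operatorname{mmse}(\alpha^2),$$

since $\operatorname{sech}(\alpha Z)$ decreases in $Z^2$. As $d\ge2$, this settles the case $m=0$. For $m\ne0$, exchange $\delta$ and $m$ to treat the other axis.

*Points off the axes.* By symmetry, consider

$$\theta(\phi)=s\cos\phi\;\delta/\alpha+s\sin\phi\;m/|m|,\qquad0<\phi<\pi/2 .$$

Then $\theta^\top z$ has the law of $b_1p+b_2q+sZ$, where $p=s\alpha\cos\phi$ and $q=s|m|\sin\phi$. Differentiation gives

$$\frac{d}{d\phi}F(\theta(\phi))=s^2\sin\phi\cos\phi\;\frac{f(p+q)-f(p-q)}{2q}\,\big[\,|m|^2-\alpha^2R(p,q)\big].\tag{9}$$

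The factor before the bracket is positive. By Lemma D.1, the bracket has positive derivative in $\phi$. So at a critical point of $F$, the Hessian is positive in the direction $\theta'(\phi)$.

At the same point, put $T=\theta^\top z$. Then $|\theta|^2=\mathbb E[T\tanh T]$, and

$$\theta^\top\nabla^2F\,\theta=\mathbb E[T^2\operatorname{sech}^2T-T\tanh T]<0 .$$

The Hessian in the plane is thus indefinite, and hence nonsingular. If $\rho,\rho'\ne1$, all critical points are therefore isolated, and compactness shows that there are finitely many. ∎

### D.3 Proof of Theorem 3.1

By Lemma D.2, $\Phi_I$ has finitely many equilibria. Those corresponding to $S$ have negative definite Hessian, and the rest are unstable. Choose small disjoint closed balls about them. For large $N$, we have $\nabla^2\Phi_B\preceq-\gamma I$ on the balls corresponding to $S$, for some $\gamma\in(0,1/2)$, and Lemma C.5 applies to the other balls.

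Since $\nabla\Phi_B\to\nabla\Phi_I$ uniformly on bounded sets, for large $N$ all equilibria of $\Phi_B$ lie in the concentric balls of half the radius. By Lemma C.2, the process eventually stays in one ball. By Lemma C.5, this ball corresponds to some $s\in S$. By the implicit function theorem and strict concavity, it contains exactly one equilibrium, at distance $O(1/N)$ from its center. Lemma C.2 now gives part 1.

For every $n>M$, the conditional law of $\theta_n$ given the past has a positive density on $\mathbb R^d$. Part 2 follows from Lemma C.3 with $n$ large. ∎

### D.4 Proof of Remark 3.3

A change of temperature amounts to $B=\beta I$ for some $\beta>0$, and Section C applies to every fixed $B$. In the variable $w=\beta\theta$, the function $F$ is replaced by $\mathbb E\log\cosh(w^\top z)-|w|^2/(2\beta^2)$.

A critical point with $w^\perp\ne0$ has $\mathbb E\operatorname{sech}^2(w^\top z)=\beta^{-2}$. Its equation along $\delta$ becomes $\mathbb E[b_1\tanh(w^\top z)]=0$, which forces $w\perp\delta$. In the plane, (9) is unchanged, so critical points off the axes are unstable.

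On the axis of $\delta$, the ratio $R$ in (9) takes the limiting value $f(p)/(pf'(p))$ with $p=s\alpha$. The function $f'(x)e^{x^2/(2s^2)}$ is a positive mixture of hyperbolic cosines, so it increases on $x>0$. This gives $R\le e^{\alpha^2/2}$. The bracket in (9) is then positive at $\phi=0$, so these critical points are also unstable. Apply Lemma C.5. ∎

## E In-context inference along the process

### E.1 Notations

We treat all $c\ge2$ together. Let

$$H=\nabla^2\Phi_I(\Theta^*),\qquad\lambda=\rho-1,\qquad e_t=\Theta_t-\Theta^*,\qquad b=\nabla\Phi_B(\Theta^*)=O(\epsilon_N).$$

Then $\mathbb E\|e_M\|^2\le C(1/M+\epsilon_N^2)$ and $\mathcal E_t\le C(\|e_t\|+\epsilon_N)$. By Taylor expansion,

$$\nabla\Phi(\Theta_t)=b+He_t+g_t,\qquad\|g_t\|\le C(\|e_t\|^2+\epsilon_N^2).$$

Solving (2) gives

$$e_t=\ell_t+\sum_{s=M+1}^t\frac{\Pi_{s,t}\,g_{s-1}}s,\qquad\ell_t=\Pi_{M,t}e_M+\sum_{s=M+1}^t\frac{\Pi_{s,t}(b+\xi_s)}s .\tag{10}$$

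### E.2 Proof of Theorems 3.4 and 4.2 for $\rho<1$

Since $0<\rho<1$, we can choose $\gamma$ with $(1-\rho)/2<\gamma<\min(1/2,1-\rho)$. For large $N$, the implicit function theorem gives an equilibrium $\Theta^\circ=\Theta^*+O(\epsilon_N)$. Lemma C.3 applies to it with a fixed radius $\varepsilon$.

Let $\mathcal A$ be the event that $\|\Theta_M-\Theta^\circ\|\le\varepsilon/2$ and the process never leaves the ball. Chebyshev's inequality and Lemma C.3 give $\mathbb P(\mathcal A)\ge1-C/M$ and

$$\mathbb E[\|g_s\|\mathbf 1_{\mathcal A}]\le C\big(\epsilon_N^2+M^{-1}(M/s)^{2\gamma}\big).$$

Because $2\gamma>1-\rho$, (10) yields

$$\mathbb E[\|e_t-\ell_t\|\mathbf 1_{\mathcal A}]\le C\big(\epsilon_N^2+M^{-1}(M/t)^{1-\rho}\big)\le C(\epsilon_N+\omega_t).$$

By orthogonality of martingale differences,

$$\mathbb E\|\ell_t\|^2\le C\epsilon_N^2+Ct^{2\rho-2}\Big(M^{1-2\rho}+\sum_{s=M+1}^ts^{-2\rho}\Big)\le C(\epsilon_N^2+\omega_t^2).$$

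These two bounds prove the claim. ∎

### E.3 Proof of Theorems 3.4 and 4.2 for $\rho>1$

Limits are taken as $M\to\infty$ along an arbitrary sequence with $N\ge\sqrt M$. Put

$$\zeta_t=M^{-1/2}\|\Pi_{M,t}\|=(t/T_M)^\lambda\big(1+O(1/M)\big),\qquad n=\lfloor aT_M\rfloor,$$

where $a>0$ is a small constant chosen in Step 3. Note that $\epsilon_N\le C\zeta_t$ for $t\ge M$.

**Step 1: the upper bound.** We first show that $\sup_t\|\ell_t\|/\zeta_t$ is bounded in probability. The contributions of $e_M$ and $b$ are at most $\sqrt M\|e_M\|$ and $C$. The contribution $Y_t$ of the noise to $\ell_t/\zeta_t$ satisfies

$$\mathbb E_t\|Y_{t+1}\|^2\le\|Y_t\|^2+C\big((t+1)\zeta_{t+1}\big)^{-2}.$$

The last terms have bounded sum. Adding their tail to $\|Y_t\|^2$ gives a nonnegative supermartingale, and its maximal inequality proves the claim.

Now suppose $\sup_t\|\ell_t\|/\zeta_t\le L_0$, where $L_0\ge1$. If $\|e_s\|\le2L_0\zeta_s$ for all $M\le s<t$, then (10) and the identity $\zeta_s-\zeta_{s-1}=\lambda\zeta_{s-1}/s$ give

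$$\|e_t-\ell_t\|\le CL_0^2\,\zeta_t\sum_{s=M+1}^t\frac{\zeta_{s-1}}s\le CL_0^2\zeta_t^2 .\tag{11}$$

If $a$ is small in terms of $L_0$, induction gives (11) and $\|e_t\|\le2L_0\zeta_t$ for all $t\le n$. For $t>n$, we have $\mathcal E_t\le1\le a^{-\lambda}(t/T_M)^\lambda$. This proves the upper bound.

**Step 2: the unstable component is present.** Let $V$ be a top unit eigenvector of $H$. Then

$$\frac{\langle V,\ell_n\rangle}{\zeta_n}=\text{a deterministic term}+\sqrt M\,\langle V,e_M-\mathbb Ee_M\rangle+\sum_{s=M+1}^n\frac{\langle V,\xi_s\rangle}{s\zeta_s}.$$

The random part is a sum of martingale differences, one for each pair in the prompt. Their fourth moments sum to $O(1/M)$.

For fixed $A>1$, Step 1 gives $\max_{M\le s\le AM}\|e_s\|\to0$ in probability. In this range, the conditional variance of $\langle V,\xi_s\rangle$ therefore tends uniformly to $\varsigma^2=\operatorname{Var}(c\,v_y^\top z)>0$. The terms with $s>AM$ contribute variance $O(A^{-2\lambda-1})$. So the sum of all conditional variances tends in probability to $\varsigma^2(1+1/(2\lambda+1))$.

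These two properties are sufficient for the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). The random part thus has a nondegenerate normal limit that does not depend on $a$. Consequently,

$$\limsup\ \mathbb P\big(\|P\ell_n\|<\zeta_n/L_0\big)\le C/L_0 .$$

Choose $\lambda'\in(0,\lambda)$ above all other eigenvalues of $H$. By (10),

$$\mathbb E\|\ell_n-P\ell_n\|\le CM^{-1/2}(n/M)^{\lambda'}=o(\zeta_n).$$

**Step 3: escape.** Fix a small $\varepsilon_1>0$ depending only on the task. Given $p$, choose $L_0$ large and then $a$ small. By Step 2 and (11), for large $M$, with probability at least $1-p/2$ the bounds of Step 1 hold and

$$e_n\in\mathcal C,\qquad\frac{a^\lambda}{2L_0}\le\|e_n\|\le\varepsilon_1 .$$

Apply Lemma C.4 to $D_t=e_t$, with remainder $b+g_t$, $a_1=0$ and $a_0=C$. Its hypothesis holds while $\|e_t\|\le C_H\varepsilon_1$, provided $\varepsilon_1$ is small and $M$ is large. After an exit from this ball, continue $D_t$ linearly. The exceptional probability is $o(1)$.

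Let $n'$ be the first time $n_j$ with $\|D_{n_j}\|>\varepsilon_1$. Outside the exceptional event, $n'\le LT_M$ for a constant $L$, and no exit has occurred by time $n'$. So $e=e_{n'}$ lies in $\mathcal C$ and $\varepsilon_1<\|e\|\le C_H\varepsilon_1$.

**Step 4: no return.** On $\mathcal C$ we have $\langle e,He\rangle\ge(\lambda-\iota^2)\|Pe\|^2\ge\lambda\|e\|^2/4$. Put $\gamma_0=\lambda\varepsilon_1^2/40$. For small $\varepsilon_1$ and large $M$,

$$\Phi_B(\Theta_{n'})\ge\Phi_I(\Theta^*)+\frac\lambda8\|e\|^2-C\|e\|^3-C\epsilon_N\ge\Phi_I(\Theta^*)+2\gamma_0 .$$

Apply Lemma C.2 at the stopping time $n'$. With conditional probability $1-o(1)$, we get $\Phi_B(\Theta_t)\ge\Phi_I(\Theta^*)+\gamma_0$ for all $t\ge n'$.

For small $\epsilon_N$, this inequality confines $B\Theta_t$ to a fixed compact subset of $\mathcal V\setminus\{\Theta^*\}$. The error $\mathcal E_t$ is a continuous function of $B\Theta_t$ that vanishes only at $\Theta^*$. Take $\varepsilon_*$ to be its minimum on that set. ∎

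### E.4 Proof of (5)

The upper bound follows from

$$c\,\mathbb E(v_y^\top z)^2=\sum_k\big(|v_k|^2+(v_k^\top\nu_k)^2\big)\le(1+r^2)\|V\|^2 .$$

For the lower bound, take $v_1=\nu_1/r$ and all other columns zero, and put $X=v_1^\top z$. Let $\pi_1$ be the Bayes posterior of class 1. By Jensen's inequality, $\pi_1\le e^{w^\top z}/c$, where $w=\theta_1^*$ has norm at most $2r$. Thus

$$\rho\ge\mathbb E[(1-\pi_1)X^2\mid y=1]\ge1+r^2-\frac1c\,e^{w^\top\nu_1+|w|^2/2}\big(1+(r+w^\top v_1)^2\big),$$

which implies (5). ∎

## F Limiting classifiers for multi-class classification

### F.1 Notations

In this section, constants depend only on $d$ and $r$. Assume $\epsilon_N\le1/2$. The density $\varphi$ of $u$ is a mixture of the laws $\mathsf N(B\nu_k,B^2)$. It is bounded above, and it is bounded below on each ball $\mathbb B_R=\{|u|\le R\}$. Since $|\nabla\log\varphi+B^{-2}u|\le2r$, it also satisfies

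$$u^\top\nabla\log\varphi(u)\le C-|u|^2/3.\tag{12}$$

Fix a stable equilibrium $\Theta$. The convex function $\psi(u)=\log\sum_ke^{\theta_k^\top u}$ has zero gradient at the origin. Hence $\psi$ is nondecreasing along rays, and

$$\pi_k(u)\le e^{|\theta_k||u|}/c.\tag{13}$$

Apply (6) to matrices with one nonzero column, and sum over an orthonormal basis of $\mathbb R^d$. This gives

$$c\,\mathbb E[\pi_k(1-\pi_k)|u|^2]\le d.\tag{14}$$

Fix $L>1$ such that $\log\ell+d\ell/\log\ell\le\ell/100$ and $2r\le\ell/50$ for all $\ell>L$. Call label $k$ *long* if $|\theta_k|>L$, and *short* otherwise. Define

$$a_k=\mathbb E[\pi_k|u|],\qquad A_k=\{\pi_k>1/2\}=\Big\{u:\sum_{j\ne k}e^{(\theta_j-\theta_k)^\top u}<1\Big\}.$$

The sets $A_k$ are disjoint. On $A_k$ we have $\theta_j^\top u\le\theta_k^\top u$ for all $j$, so $A_k$ is closed under dilation by factors at least 1. Since $|\mathbb Eu|\le2r$, the equilibrium equation gives

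$$|\theta_k|\le2c\,a_k\quad\text{for long }k.\tag{15}$$

### F.2 Lemmas

**Lemma F.1.** *There is $c_0$ such that, if $c\ge c_0$, all short labels have the same prototype.*

*Proof.* Suppose $k,l$ are short and $w=\theta_k-\theta_l\ne0$. Put $D=w^\top u/2$ and $s=\pi_k+\pi_l$. Then $\pi_k-\pi_l=s\tanh D$, and the equilibrium equation gives $|w|^2=2c\,\mathbb E[sD\tanh D]$.

Test stability with $v_k=-v_l=w/2$ and all other columns zero. We obtain

$$\mathbb E[sD(D-\tanh D)]\le\mathbb E[s^2D^2\tanh^2D].$$

The power series of $(1-\tau^2/3)\operatorname{artanh}\tau-\tau$ has nonnegative coefficients. Hence $D(D-\tanh D)\ge\frac13D^2\tanh^2D$. So $s$ has mean at least $1/3$ under the probability density proportional to $sD^2\tanh^2(D)\,\varphi$.

Consider a ray $u=t\omega$ with $|\omega|=1$ and $w^\top\omega\ne0$. The radial density on it is $q(t)\propto t^{d-1}sD^2\tanh^2(D)\,\varphi$. Monotonicity of $\psi$ gives $\partial_t\log s\le L$. Also $\partial_t\log(D^2\tanh^2D)\le4/t$. With (12), this yields

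$$q'(t)/q(t)\le C/t+L-t/3 .$$

The right side is at most $-1$ for $t\ge t_0$, where $t_0$ is a constant. Therefore $q(t+2)\le e^{-2}q(t)$ for $t\ge t_0$, and the region $|u|>t_0+2$ has probability at most $e^{-2}<1/6$. On the complement, (13) gives $s\le2e^{L(t_0+2)}/c<1/6$ for large $c$. Since $s\le1$, its mean is below $1/3$, a contradiction. ∎

**Lemma F.2.** *If $j,k$ are long and the unit vectors $\theta_j/|\theta_j|$ and $\theta_k/|\theta_k|$ are within distance $1/4$, then $|\theta_j|\le2|\theta_k|$.*

*Proof.* Let $\ell=|\theta_k|$. Use (13) where $|u|\le(\log\ell)/\ell$, and (14) elsewhere. This gives

$$c\,\mathbb E[\pi_k(1-\pi_k)|u|]\le\log\ell+\frac{d\ell}{\log\ell}\le\frac\ell{100}.$$

Since $|\pi_k-\mathbf 1_{A_k}|\le2\pi_k(1-\pi_k)$,

$$c\,\mathbb E\big[|\pi_k-\mathbf 1_{A_k}|\,|u|\big]\le\ell/50.\tag{16}$$

Thus $h=c\,\mathbb E[u\mathbf 1_{A_k}]$ satisfies $|h-\theta_k|\le\ell/25$. Integrating $\theta_j^\top u\le\theta_k^\top u$ over $A_k$, we get

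$$0.9\,\ell\,|\theta_j|\le\theta_j^\top h\le\theta_k^\top h\le1.04\,\ell^2 .\qquad∎$$

**Lemma F.3.** *There is a constant $R$ such that $\operatorname{vol}\big(A_k\cap(\mathbb B_R\setminus\mathbb B_{R/2})\big)\ge a_k/C$ for every long $k$.*

*Proof.* Write $\pi_k=\sigma(g)$, where $g(u)=\theta_k^\top u-\log\sum_{j\ne k}e^{\theta_j^\top u}$. The function $g$ is concave, and $\nabla g(0)=\frac c{c-1}\theta_k$. Hence

$$u^\top\nabla\pi_k\le2|\theta_k|\,|u|\,\pi_k(1-\pi_k).$$

Expand the identity $\int\operatorname{div}(u\,|u|\,\pi_k\varphi)=0$, and apply (12), (14) and (15). This gives

$$\tfrac13\mathbb E[\pi_k|u|^3]\le Ca_k+2d|\theta_k|/c\le Ca_k .$$

So, for a large constant $R$, the region $|u|>R$ contributes at most $a_k/4$ to $a_k$. By (15) and (16), $\mathbb E[|u|\mathbf 1_{A_k\cap\mathbb B_R}]\ge a_k/2$. Hence $\operatorname{vol}(A_k\cap\mathbb B_R)\ge a_k/C$. By closure under dilation, at most a fraction $2^{-d}$ of this volume lies in $\mathbb B_{R/2}$. ∎

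**Lemma F.4.** *For long $k$, the set*

$$Q_k=\{w\in\mathbb B_R:\ \theta_j^\top w\le2R|\theta_k|\ \text{ for all }j\}$$

*has volume at most $Ca_k$.*

*Proof.* For $w\in Q_k$, the directional derivative of $\pi_k$ satisfies

$$\partial_w\pi_k=\sum_{j\ne k}\pi_k\pi_j(\theta_k-\theta_j)^\top w\ge-3R|\theta_k|\,\pi_k(1-\pi_k).$$

Let $\chi\ge0$ be a fixed smooth function that equals 1 on $\mathbb B_R\setminus\mathbb B_{R/2}$ and is supported in $\{R/4\le|u|\le2R\}$. Put $G=\chi\pi_k$. Both $|u|$ and $\varphi$ are bounded below on the support of $\chi$. By (14) and (15), the negative part of $\partial_wG$ therefore has integral at most

$$C|\theta_k|\,\mathbb E[\pi_k(1-\pi_k)|u|^2]+Ca_k\le Ca_k .$$

Since $\int\partial_wG=0$, we obtain $\|\partial_wG\|_{L^1}\le Ca_k$ for all $w\in Q_k$.

The Gagliardo–Nirenberg inequality states that $\|G\|_{L^{d/(d-1)}}^d\le\prod_{i=1}^d\|\partial_iG\|_{L^1}$ for smooth compactly supported $G$. After a linear change of variables, it gives, for every basis $w_1,\dots,w_d$,

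$$|\det(w_1,\dots,w_d)|\,\Big(\int G^{d/(d-1)}\Big)^{d-1}\le\prod_{i=1}^d\|\partial_{w_i}G\|_{L^1}.$$

By Lemma F.3, $\int G^{d/(d-1)}\ge a_k/C$. So every basis contained in $Q_k$ has $|\det|\le Ca_k$.

The set $Q_k$ is a compact neighborhood of the origin. Choose a basis in it that maximizes $|\det|$. By Cramer's rule, every point of $Q_k$ has coordinates in $[-1,1]$ in this basis. Hence $\operatorname{vol}(Q_k)\le2^d|\det|\le Ca_k$. ∎

### F.3 Proof of Theorem 4.1

Part 2 follows from Lemmas C.2 and C.5. For part 1, we may assume $c\ge c_0$, by taking $K\ge c_0$ and $p_0\le1/c_0$.

Partition the unit sphere into a bounded number of sets of diameter at most $1/4$. Let $J$ be the set of long labels whose directions lie in one of these sets. If $J$ is nonempty, let $k\in J$ minimize $a_k$. For $j\in J$ and $w\in A_j\cap\mathbb B_R$, Lemma F.2 gives

$$\theta_i^\top w\le\theta_j^\top w\le2R|\theta_k|\quad\text{for all }i.$$

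So the disjoint sets $A_j\cap\mathbb B_R$, $j\in J$, all lie in $Q_k$. By Lemmas F.3 and F.4,

$$|J|\,a_k\le\sum_{j\in J}a_j\le C\operatorname{vol}(Q_k)\le Ca_k .$$

Thus $|J|\le C$, and the total number of long labels is at most a constant $K$. All other prototypes are equal, by Lemma F.1.

It remains to find a frequent label. If no label were long, all prototypes would be equal, and hence zero. By (6), stability of $\Theta=0$ requires $\mathbb E[uu^\top]\preceq I$. This fails for small $\epsilon_0$, because

$$\mathbb E|u|^2\ge(1-\epsilon_0)^2(d+r^2)>d .$$

So a label $k$ with the largest prototype norm is long. For this label, $Q_k=\mathbb B_R$, and Lemma F.4 gives $a_k\ge1/C$. By the Cauchy–Schwarz inequality,

$$\mathbb E\pi_k\ge a_k^2/\mathbb E|u|^2\ge p_0 .\qquad∎$$
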